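# The minimal lifting of frugal resolvent splittings for common solution problems, in every order of evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many vectors an iteration must store to find a common solution of several monotone inclusions. The iterations considered evaluate each of $m$ resolvents once per step, in a prescribed partial order and with constant coefficients. They may be relaxed and anchored, and the Hilbert space has dimension at least $2m$. We treat every linear coupling between the common zero problem and the problem of finding a zero of the sum. If the admissible operator values are described by a subspace $W\subset\mathbb R^m$, the answer is $\dim W$ or $\dim W+1$, according to an explicit sign condition. In particular, let $A$ be continuous monotone, $B$ maximal monotone and $T$ continuous pseudocontractive. No such iteration with one vector solves every solvable problem $\mathrm{Fix}(T)\cap(A+B)^{-1}0$ in the order $A,B,T$ of Jung's algorithm, while in the order $A,T,B$ one vector gives strong convergence. We also give a problem for which convergence requires more vectors than a correct fixed point formulation.

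## 1. Introduction

A point is often required to solve several nonlinear problems at once. The usual approach performs one step for each problem in turn. We show that this approach can force additional memory when some of the problems involve sums of operators, and we determine when it does.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be continuous and monotone, let $B$ be maximal monotone with $\mathrm{dom}(B)\subset C$, and let $T:C\to C$ be continuous and pseudocontractive. A much studied problem is to find

$$p\in \mathrm{Fix}(T)\cap(A+B)^{-1}0. \tag{1.1}$$

If $A$ is inverse-strongly monotone and $T$ is nonexpansive, one may take a forward-backward step and then apply $T$; see [11].

For merely continuous mappings on a closed subspace $C$, Jung [5] used the resolvents $A_r$, $J_r^B$, $T_r$ in the scheme

$$y_n=\alpha_n\gamma Vz_n+(I-\alpha_n\mu G)z_n,\qquad z_{n+1}=\beta_nz_n+(1-\beta_n)T_{r_n}J^B_{r_n}A_{r_n}y_n. \tag{1.2}$$

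He proved strong convergence to a point of $\mathrm{Fix}(T)\cap VI(C,A)\cap B^{-1}0$ when this set is nonempty, and observed that it is contained in the set (1.1) [5, Lemma 2.8 and Remark 3.4].

The scheme does not solve (1.1) itself. On $\mathbb R$, take $Ax=x-1$, $Bx=x+1$ and $T=I$. The solution of (1.1) is $0$, but the only fixed point of $T_rJ_r^BA_r$ is $-r/(2+r)$. Can (1.2) be extended to (1.1) by inserting linear combinations between its three resolvents?

For a zero of a single sum, such questions were initiated by Ryu [9]. A splitting is *frugal* if it evaluates each resolvent once per step, and its *lifting* is the number of vectors kept between steps. The minimal lifting for a sum of $m\ge2$ operators is $m-1$, by Ryu [9] for $m=3$ and Malitsky and Tam [6] in general; see [2] for unequal step sizes. Morin, Banert and Giselsson [7] allowed forward evaluations and found that placing one first or last costs an extra vector. Åkerman, Chenchene, Giselsson and Naldi [1] described the averaged splittings with minimal lifting.

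These lower bounds come from the fixed point equations for a sum. They do not apply to an overdetermined problem such as (1.1), where a method needs to work only if a common solution exists.

In this paper we consider maximal monotone operators $B_1,\dots,B_m$ and a subspace $W\subset\mathbb R^m$ orthogonal to $\mathbf 1=(1,\dots,1)$. Writing $W_H=W\otimes H\subset H^m$, we study the problem

$$\text{find } p\in H \text{ such that } (B_1p\times\dots\times B_mp)\cap W_H\neq\emptyset. \tag{1.3}$$

The extreme cases $W=\{0\}$ and $W=\mathbf 1^\perp$ are the common zero problem and the sum problem. Problem (1.1) corresponds to $W=\mathbb R(1,-1,0)$.

Theorem 3.4 gives the exact minimal lifting of a convergent frugal splitting with constant coefficients, for every $W$ and every partial order of evaluation, provided $\dim H\ge2m$. It contains the value $m-1$ for sums. Its proof has to use stability, since correct fixed point equations may exist with fewer vectors (Example 3.6). In Section 4 we answer the question about (1.2): within this class the extension is impossible in Jung's order, and it becomes possible when $T_r$ is moved to the middle.

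## 2. Preliminaries and lemmas

For a maximal monotone operator $B$ and $r>0$, let $J_r^B=(I+rB)^{-1}$. Real matrices act on tuples of vectors by taking linear combinations. The orthogonal projection onto a subspace $W$ is $P_W$. Thus $W_H=P_W(H^m)$, and an orthonormal basis of $W$ identifies $W_H$ with $H^{\dim W}$. For $v\in\mathbb R^m$ and $p\in H$, we write $vp=(v_1p,\dots,v_mp)$. An *instance* of (1.3) is a tuple $(B_1,\dots,B_m)$ for which (1.3) has a solution.

A *schedule* is a strict partial order $\prec$ on $\{1,\dots,m\}$. The relation $j\prec k$ means that the $k$th resolvent may use the result of the $j$th. A set $D$ is *initial* if $j\prec k\in D$ implies $j\in D$, and *proper* if it is neither empty nor the whole index set. The schedule is *connected* if the graph joining comparable indices is connected.

A *frugal splitting with $d$ vectors* computes from $z\in H^d$ the unique $x\in H^m$ with

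$$(Mz)_k\in (Kx)_k+B_kx_k\quad(1\le k\le m), \tag{2.1}$$

and sets

$$\Phi z=Lz+Qx. \tag{2.2}$$

Here $M,K,L,Q$ are real matrices independent of the instance, $K_{kk}=1/r_k>0$, and $K_{kj}=0$ unless $j=k$ or $j\prec k$. In explicit form, (2.1) reads

$$x_k=J^{B_k}_{r_k}\Big(r_k(Mz)_k-r_k\sum_{j\prec k}K_{kj}x_j\Big).$$

So all step sizes and all linear combinations permitted by the schedule are allowed. We call $x_1,\dots,x_m$ the *resolvent values* at $z$. The *output* at $z$ is a prescribed linear combination of the components of $z$ and $x$.

We iterate $\Phi$ as in (1.2), with $V\equiv u$, $G=I$ and $\gamma=\mu=1$:

$$y_n=\alpha_nu+(1-\alpha_n)z_n,\qquad z_{n+1}=\beta_nz_n+(1-\beta_n)\Phi y_n. \tag{2.3}$$

The splitting *solves* (1.3) if there are sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1)$, with $\alpha_n\to0$ and $\sup_n\beta_n<1$, that have the following property. For every instance and all $u,z_1\in H^d$, the sequence $\{z_n\}$ converges weakly to a point whose output is a solution. Plain iteration, $\alpha_n=\beta_n=0$, is included. Let $\ell(W,\prec)$ be the least $d$ for which a splitting solving (1.3) exists.

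The first lemma is the case $A=0$, $T=I$, $r_n=1$, $B=\Phi^{-1}-I$ of [5, Theorem 3.2].

**Lemma 2.1** ([5]). *Let $\Phi$ be a firmly nonexpansive self-mapping of a Hilbert space with a fixed point. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1. \tag{2.4}$$

*Then the sequence (2.3) converges strongly to a fixed point of $\Phi$.*

**Lemma 2.2.** *Let $c\in\mathbb R^m$ satisfy $\sum_kc_k=0$ and $\sum_{k\in D}c_k>0$ for every proper initial set $D$. Then the schedule is connected, and there are numbers $f_{jk}>0$, $j\prec k$, such that*

$$c=\sum_{j\prec k}f_{jk}(e_j-e_k),$$

*where $e_1,\dots,e_m$ are the standard unit vectors.*

*Proof.* If the schedule were disconnected, a component and its complement would both be proper initial sets. This contradicts $\sum_kc_k=0$.

For small $\varepsilon>0$, the vector $c'=c-\varepsilon\sum_{j\prec k}(e_j-e_k)$ also satisfies the hypotheses. Suppose that $y_j\ge y_k$ whenever $j\prec k$. Then $y$ is a multiple of $\mathbf 1$ plus a nonnegative combination of indicators of its superlevel sets, and these sets are initial. Hence $\langle c',y\rangle\ge0$. By Farkas' lemma, $c'$ is a nonnegative combination of the vectors $e_j-e_k$, $j\prec k$. ∎

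The next lemma uses the separation argument behind diagonal scalings in robust control; compare [8]. We regard $\mathbb C^m$ as a real Hilbert space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$, where $\langle\cdot,\cdot\rangle$ is linear in its first argument.

**Lemma 2.3.** *For a complex $m\times m$ matrix $F$, at least one of the following holds.*

(i) *There is a nonnegative diagonal matrix $\Lambda$ of trace $1$ with $\Lambda F+F^*\Lambda\succeq0$.*

(ii) *There are complex-linear monotone operators $B_1,\dots,B_m$ on $\mathbb C^m$ and a nonzero $x\in(\mathbb C^m)^m$ such that $(Fx)_k+B_kx_k=0$ for all $k$.*

*Proof.* Consider the convex set of vectors $(\mathrm{Re}(FX)_{kk})_{k=1}^m$, where $X$ is Hermitian positive semidefinite. If it misses the open negative orthant, separation gives a nonzero $\lambda\ge0$ such that $\sum_k\lambda_k\mathrm{Re}(FX)_{kk}\ge0$ for all such $X$. Taking $X$ of rank one and normalizing $\lambda$ gives (i).

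Otherwise, choose $X=YY^*$ with $Y$ square and $\mathrm{Re}(FX)_{kk}<0$ for all $k$. Let $x_k$ be the $k$th row of $Y$ and put $a_k=-(Fx)_k$. Then $\mathrm{Re}\langle a_k,x_k\rangle>0$. Hence $x_k\ne0$ and $a_k=c_kx_k+h_k$ with $\mathrm{Re}\,c_k>0$ and $\langle h_k,x_k\rangle=0$. Define

$$B_ky=c_ky+\frac{\langle y,x_k\rangle h_k-\langle y,h_k\rangle x_k}{\|x_k\|^2}.$$

The second term is skew-Hermitian, so $B_k$ is monotone. Also $B_kx_k=a_k$, which gives (ii). ∎

## 3. Iterative algorithms and their optimality

In this section we use the following assumptions and terminology:

- $m\ge2$, and $W\subset\mathbb R^m$ is a subspace orthogonal to $\mathbf 1$;
- $\prec$ is a schedule on $\{1,\dots,m\}$;
- $(W,\prec)$ is called **linked** if there are $\lambda\in W^\perp\cap(0,\infty)^m$ and $v\in W$ such that

$$\sum_{k\in D}\lambda_kv_k>0\quad\text{for every proper initial set } D. \tag{3.1}$$

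Our first algorithm adapts Spingarn's method of partial inverses [10]. Its resolvents are independent of one another, so it respects every schedule.

**Algorithm 3.1** ($\dim W+1$ vectors). Let $P_{\mathbf 1}$ be the projection onto $\mathbb R\mathbf 1$. For $z\in(\mathbb R\mathbf 1\oplus W)_H$, put

$$x_k=J_1^{B_k}z_k\quad(1\le k\le m),\qquad \Phi z=P_{\mathbf 1}x+P_W(z-x).$$

The output is $x_1$.

The second algorithm adapts the graph splittings for sums in [3, 12].

**Algorithm 3.2** ($\dim W$ vectors). Suppose that (3.1) holds, and put $\Lambda=\mathrm{diag}(\lambda)$. Take $f_{jk}$ from Lemma 2.2 with $c=\Lambda v$. Define $K$ by

$$\lambda_kK_{kk}=\sum_{j\prec k}f_{jk}+\sum_{j\succ k}f_{kj},\qquad \lambda_kK_{kj}=-2f_{jk}\quad(j\prec k),$$

with all other entries zero. Then

$$K\mathbf 1=v,\qquad q(x):=\langle Kx,\Lambda x\rangle=\sum_{j\prec k}f_{jk}\|x_j-x_k\|^2.$$

By connectedness, $K_{kk}>0$ and $q$ vanishes only on constant tuples. Since $P_W\Lambda\mathbf 1=0$, we can fix $\theta>0$ such that $\theta\|P_W\Lambda x\|^2\le q(x)$ for all $x$. For $z\in W_H$, put

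$$z_k\in(Kx)_k+B_kx_k\quad(1\le k\le m),\qquad \Phi z=z-\theta P_W\Lambda x.$$

The output is $x_1$.

**Theorem 3.3.** *Let $\Phi$ be given by Algorithm 3.1, or by Algorithm 3.2 if $(W,\prec)$ is linked. Assume (2.4). For every instance, the sequence (2.3) converges strongly to a fixed point of $\Phi$, and the outputs converge strongly to a solution of (1.3).*

*Proof.* The output depends continuously on $z$. By Lemma 2.1, it suffices to show that $\Phi$ is firmly nonexpansive, that it has a fixed point, and that every fixed point has a solution as its output.

Fix a solution $p$ and $b\in W_H$ with $b_k\in B_kp$. The symbol $\Delta$ denotes the difference of corresponding quantities at two inputs.

For Algorithm 3.1, put $a=z-x$ and $R=I-P_{\mathbf 1}-P_W$. Then $a_k\in B_kx_k$, $Ra=-Rx$ and $z-\Phi z=P_{\mathbf 1}a+P_Wx$. Therefore

$$\langle\Delta\Phi z,\Delta z-\Delta\Phi z\rangle=\langle\Delta x,\Delta a\rangle+\|R\Delta x\|^2\ge\|R\Delta x\|^2.$$

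So $\Phi$ is firmly nonexpansive. The point $\mathbf 1p+b$ is fixed, with resolvent values $\mathbf 1p$. Comparing any fixed point with it gives $Rx=Ra=0$. At a fixed point we also have $P_{\mathbf 1}a=P_Wx=0$. Hence $x$ is a constant tuple and $a\in W_H$, so $x_1$ is a solution.

For Algorithm 3.2, put $a=z-Kx$. Monotonicity gives $\langle\Delta a,\Lambda\Delta x\rangle\ge0$, that is, $\langle\Delta z,P_W\Lambda\Delta x\rangle\ge q(\Delta x)$. Thus

$$\|\Delta\Phi z\|^2\le\|\Delta z\|^2-\theta q(\Delta x)\le\|\Delta z\|^2-\|\Delta z-\Delta\Phi z\|^2.$$

The point $vp+b$ is fixed, with resolvent values $\mathbf 1p$. Comparing any fixed point with it gives $q(x)=0$. Hence $x=\mathbf 1x_1$ and $a=z-vx_1\in W_H$. ∎

Our main result is that one of these two algorithms is always optimal.

**Theorem 3.4.** *If $\dim H\ge2m$, then*

$$\ell(W,\prec)=\begin{cases}\dim W,&\text{if }(W,\prec)\text{ is linked},\\ \dim W+1,&\text{otherwise}.\end{cases}$$

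*The lower bound holds even if the splitting is required to work only for continuous affine monotone operators.*

*Proof.* Theorem 3.3 gives the upper bounds. Suppose that a splitting with $d\le\dim W$ vectors solves all continuous affine instances. We show that $d=\dim W$ and that $(W,\prec)$ is linked.

A *test* is an affine instance on a Euclidean space $E$ of real dimension at most $2m$. Embed $E$ in $H$ and extend each $B_k$ to $B_kP_E$. Iterations with $u,z_1\in E^d$ remain in $E^d$, so the splitting solves every test, with convergence in norm.

Since $\Phi$ is continuous, $\alpha_n\to0$ and $\sup_n\beta_n<1$, each limit is a fixed point. Conversely, a fixed point $z$ is the limit for $u=z_1=z$. Thus every test has a fixed point, and the output at each of its fixed points is a solution.

We proceed in seven steps.

**Step 1.** We show that, in a test with $\dim E\le2$, all resolvent values at a fixed point equal the output.

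Let $z$ be a fixed point with resolvent values $x$ and output $o$, and let $p$ be a solution. Suppose that $x_j\ne o$. Enlarge $E$ by orthonormal vectors $e,e'\perp E$, and put

$$h=o-x_j-\langle o-x_j,p-x_j\rangle e.$$

Extend each $B_k$ to $B_kP_E$, and add to the $j$th operator the mapping

$$y\mapsto\langle h,y-x_j\rangle e'-\langle e',y\rangle h.$$

This mapping has a skew linear part and vanishes at $x_j$ and at $p+e$. We obtain a test of dimension at most $4\le2m$, with solution $p+e$. The resolvent values at $z$ are unchanged, so $z$ is still fixed and has output $o$.

However, the sum of the new operators at $o$ has $e'$-component $\|o-x_j\|^2\ne0$. Since $W\perp\mathbf 1$, the point $o$ is not a solution. This is a contradiction.

**Step 2.** We put the splitting in a normal form. This step follows the argument for sums in [1, Lemma 3.3].

For $p\in\mathbb R$ and $b\in W$, consider the test $B_ky=y-p+b_k$ on $\mathbb R$. Its only solution is $p$. By Step 1 and (2.1), a fixed point satisfies

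$$x=\mathbf 1p,\qquad Mz=vp+b,\qquad\text{where } v:=K\mathbf 1.$$

Thus the range of $M$ contains $W$ and $v$. Since $d\le\dim W$, it follows that $d=\dim W$, that $M$ is a bijection of $\mathbb R^d$ onto $W$, and that $v\in W$.

Given any $z\in\mathbb R^d$ and $p\in\mathbb R$, take $b=Mz-vp$. By injectivity of $M$, the fixed point of this test is $z$. Hence $z=Lz+Q\mathbf 1p$ for all $z$ and $p$, so $L=I$ and $Q\mathbf 1=0$.

From now on we use the variable $w=Mz\in W_E$. With $N=-MQ$, the splitting becomes

$$w_k=(Kx)_k+B_kx_k,\qquad \Phi w=w-Nx,\qquad N\mathbf 1=0. \tag{3.2}$$

The range of $N$ lies in $W$. In the test $B_k=I$ on $\mathbb R$, the only fixed point is $0$. So $w\mapsto N(K+I)^{-1}w$ is injective on $W$, and hence

$$\mathrm{ran}\,N=W. \tag{3.3}$$

**Step 3.** Put $\sigma=(1-\sup_n\beta_n)/4>0$. We show that, in a complex-linear test, $\Phi$ has no eigenvalue

$$\omega=1+1/s\quad\text{with}\quad \mathrm{Re}\,s\ge-\sigma,\quad \omega\notin(-\infty,0]. \tag{3.4}$$

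Otherwise, start (2.3) at an eigenvector with $u=0$, and put $\tau_n=1-\beta_n\ge4\sigma$. The $n$th step multiplies the iterate by

$$\beta_n+\tau_n(1-\alpha_n)\omega=1+\tau_n/s-\tau_n\alpha_n\omega.$$

These factors are nonzero because $\omega\notin(-\infty,0]$. Moreover,

$$|1+\tau_n/s|^2=1+\frac{\tau_n(\tau_n+2\,\mathrm{Re}\,s)}{|s|^2}\ge1+\frac{8\sigma^2}{|s|^2}.$$

Since $\alpha_n\to0$, the iterates are unbounded, a contradiction.

**Step 4.** We find a nonzero matrix $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda\ge0$ such that

$$\Lambda N=N^{\mathsf T}\Lambda,\qquad S:=\Lambda K+K^{\mathsf T}\Lambda\succeq2\sigma\Lambda N. \tag{3.5}$$

For $t>0$, apply Lemma 2.3 to $F=K+sN$ with $s=-\sigma+it$. Suppose that alternative (ii) holds. Its operators form a test, since $0$ is a solution. The point $w=-sNx\in W_E$ has resolvent values $x\neq0$, so $w\ne0$. Also $\Phi w=(1+1/s)w$, contrary to Step 3.

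Hence there is a nonnegative diagonal matrix $\Lambda_t$ of trace $1$ with

$$S_t+it(\Lambda_tN-N^{\mathsf T}\Lambda_t)\succeq0,\qquad S_t:=\Lambda_t(K-\sigma N)+(K-\sigma N)^{\mathsf T}\Lambda_t.$$

The complex conjugate of this matrix is also positive semidefinite. Therefore $S_t\succeq0$ and

$$-S_t\preceq it(\Lambda_tN-N^{\mathsf T}\Lambda_t)\preceq S_t.$$

The matrices $S_t$ are bounded, so any cluster point $\Lambda$ of $\Lambda_t$ as $t\to\infty$ satisfies (3.5).

**Step 5.** We show that $\lambda\in W^\perp\cap(0,\infty)^m$.

First, $N^{\mathsf T}\lambda=N^{\mathsf T}\Lambda\mathbf 1=\Lambda N\mathbf 1=0$. By (3.3), $\lambda\perp W$.

Suppose that $Z=\{j:\lambda_j=0\}$ is nonempty. Let $j\in Z$ and $k\notin Z$. Symmetry of $\Lambda N$ gives $N_{kj}=0$. The positive semidefinite matrix $S-2\sigma\Lambda N$ has a zero $(j,j)$ entry, so its $(k,j)$ entry vanishes. This gives $K_{kj}=0$. By (3.2), the coordinates outside $Z$ evolve independently of those in $Z$.

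On $\mathbb R$, take $B_k=0$ for $k\notin Z$ and $B_jy=y-1$ for $j\in Z$. The only solution is $1$. Start the iteration at $0$ with $u=0$. The coordinates of $w$ outside $Z$ remain zero, so the resolvent values at the limit vanish outside $Z$. By Step 1 they must equal $1$. Since $\lambda\ne0$, this is a contradiction.

**Step 6.** We show that $\Lambda N\succeq0$.

The matrix $N$ is similar to the symmetric matrix $\Lambda^{-1/2}(\Lambda N)\Lambda^{-1/2}$. If the claim fails, $N$ has a negative eigenvalue. For large $t$, the matrix $N(I+K/t)^{-1}$ then has an eigenvalue $\nu$ with $\mathrm{Re}\,\nu<0$. By (3.3), a corresponding eigenvector lies in $W_{\mathbb C}$.

In the test $B_k=tI$ on $\mathbb C$, we have $\Phi=I-N(K+tI)^{-1}$. Its eigenvalue $\omega=1-\nu/t$ has real part greater than $1$ and is therefore of the form (3.4). This contradicts Step 3.

**Step 7.** We show that $\lambda$ and $v$ satisfy (3.1).

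Let $D$ be a proper initial set, with indicator vector $\xi$. Since $K_{kj}=0$ for $k\in D$ and $j\notin D$, we have $(K\xi)_k=v_k$ for $k\in D$. By (3.5) and Step 6,

$$2\sum_{k\in D}\lambda_kv_k=\xi^{\mathsf T}S\xi\ge2\sigma\,\xi^{\mathsf T}\Lambda N\xi\ge0.$$

Suppose that the left side is zero. Both $S$ and $\Lambda N$ are positive semidefinite, so $S\xi=0$ and $N\xi=0$. For $k\notin D$ we have $(S\xi)_k=\lambda_k(K\xi)_k$, and hence $(K\xi)_k=0$. Thus $(K\xi)_k=v_k\xi_k$ for every $k$.

On $\mathbb C$, define

$$B_ky=-iv_ky,\quad x_k=1+i\quad(k\in D),\qquad\qquad B_ky=iv_ky,\quad x_k=1-i\quad(k\notin D).$$

The operators are skew and $0$ is a solution, so this is a test. The tuple $x$ is a linear combination of $\mathbf 1$ and $\xi$. Therefore $Nx=0$ and $(Kx)_k=v_kx_k$, and so

$$(Kx)_k+B_kx_k=v_k(1-i)(1+i)=2v_k\quad\text{for all }k.$$

Thus $w=2v$ is a fixed point whose resolvent values are not all equal. This contradicts Step 1, and (3.1) follows. ∎

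**Corollary 3.5.** *If $\dim H\ge2m$, the minimum of $\ell(W,\prec)$ over all schedules is $\max\{1,\dim W\}$.*

*Proof.* If $W=\{0\}$, no schedule is linked. Otherwise, choose $0\ne v\in W$ and order the indices so that $v_k$ is nonincreasing. The proper partial sums of $v$ are then positive, so (3.1) holds with $\lambda=\mathbf 1$. ∎

**Example 3.6.** The extra vector in Theorem 3.4 cannot always be detected from fixed point equations. Let $m=4$, with the usual order, and put $\mu=(0,1,2,3)$ and $W=\{\mathbf 1,\mu\}^\perp$. Consider the splitting (3.2), with inclusions for set-valued operators, given by

$$K=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&-6&1&0\\2&0&0&1\end{pmatrix},\qquad N=P_W.$$

It uses two vectors. We have $v=K\mathbf 1=(1,1,-5,3)\in W$, $\mathbf 1^{\mathsf T}K\mu=0$ and $\mu^{\mathsf T}K\mu=2$.

Each solution $p$, with operator values $b\in W_H$, gives the fixed point $vp+b$. At any fixed point $w$, we have $x=\mathbf 1p'+\mu h$ for some $p',h\in H$. Comparison with $vp+b$ yields

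$$0\le\langle\Delta w-K\Delta x,\Delta x\rangle=-2\|h\|^2.$$

So $h=0$, and $p'$ is a solution because $w-vp'\in W_H$. Thus, for every instance, the fixed points give exactly the solutions.

Nevertheless, the pair is not linked. A positive $\lambda\in W^\perp$ has the form $c\mathbf 1+c'\mu$ with $c>0$, so the numbers $\rho_k=\mu_k/\lambda_k$ are strictly increasing. For every $v'\in W$, summation by parts gives

$$0=\sum_{k=1}^4\mu_kv'_k=-\sum_{j=1}^3(\rho_{j+1}-\rho_j)\sum_{k\le j}\lambda_kv'_k,$$

which excludes (3.1). If $\dim H\ge8$, a convergent frugal splitting in this order therefore needs three vectors.

## 4. Applications

Let $G_1,\dots,G_g$ be a partition of $\{1,\dots,m\}$ into nonempty groups, and consider the problem of finding

$$p\in\bigcap_{l=1}^g\Big(\sum_{k\in G_l}B_k\Big)^{-1}0. \tag{4.1}$$

**Theorem 4.1.** *Let $m\ge2$ and $\dim H\ge2m$. The minimal lifting of a frugal splitting that solves (4.1) is $m-g$ if the schedule is connected and no proper initial set is a union of groups. Otherwise it is $m-g+1$.*

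*Proof.* Problem (4.1) is (1.3) for the space $W$ of vectors with sum zero on every group. Here $\dim W=m-g$, and $W^\perp$ consists of the vectors that are constant on every group.

If the schedule is disconnected, the pair is not linked, by Lemma 2.2. If a proper initial set is a union of groups, the corresponding sum in (3.1) is always zero.

Conversely, suppose that the schedule is connected and the pair is not linked. Then (3.1) has no solution $v\in W$ for $\lambda=\mathbf 1$. By Gordan's theorem, some convex combination $y$ of indicators of proper initial sets belongs to $W^\perp$. Each such indicator is nonincreasing along $\prec$, and by connectedness it decreases strictly on some comparable pair. Hence $y$ is nonincreasing and nonconstant. The set where $y$ attains its maximum is then a proper initial set and a union of groups.

The result follows from Theorem 3.4. ∎

We return to (1.1), with $A,B,T$ as in the Introduction. Let $N_C$ be the normal cone operator of $C$. By Zegeye's lemmas [13], quoted in [5, Lemmas 2.4 and 2.5], the mappings

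$$A_r=(I+r(A+N_C))^{-1},\qquad T_r=(I+r(I-T+N_C))^{-1}$$

are firmly nonexpansive and defined on all of $H$, and $\mathrm{Fix}(T_r)=\mathrm{Fix}(T)$. Hence $A+N_C$ and $I-T+N_C$ are maximal monotone.

Also $B+N_C=B$, since $B+N_C$ is a monotone extension of $B$. So (1.1) is problem (4.1) with the groups $\{A+N_C,\,B\}$ and $\{I-T+N_C\}$.

**Theorem 4.2.** *For problem (1.1), the following hold.*

(a) *Let $C=H$ and $\dim H\ge6$. If the three resolvents are evaluated successively, with that of $T$ first or last, then the minimal lifting of a frugal splitting solving (1.1) is two. One vector is insufficient even for affine $A$, $B$ and $T$.*

(b) *Let $H$ and $C$ be arbitrary, and suppose that (1.1) has a solution. For $r>0$, define*

$$\Phi z=z+\tfrac12\Big(J_r^B\big(A_rz+T_rA_rz-z\big)-A_rz\Big),\qquad z\in H. \tag{4.2}$$

*If $\{z_n\}$ is generated by (2.3) under (2.4), then $\{A_rz_n\}$ converges strongly to a point of $\mathrm{Fix}(T)\cap(A+B)^{-1}0$.*

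*Proof.* A mapping $T$ is pseudocontractive exactly when $I-T$ is monotone. Thus every continuous affine instance arises from an admissible triple $A,B,T$. Part (a) follows from Theorem 4.1 with $m=3$, $g=2$, and the last assertion of Theorem 3.4.

For (b), apply Algorithm 3.2 to $r(A+N_C)$, $r(I-T+N_C)$, $rB$, in this order. Take $\lambda=\mathbf 1$, $v=(1,0,-1)$ and $f_{12}=f_{13}=f_{23}=\frac12$. We may take $\theta=1$, because $\|P_Wx\|^2=\frac12\|x_1-x_3\|^2\le q(x)$. At the state $vz$, the resolvent values are

$$x_1=A_rz,\qquad x_2=T_rx_1,\qquad x_3=J_r^B(x_1+x_2-z),$$

and the update is (4.2). Theorem 3.3 completes the proof. ∎

**Example 4.3.** In Jung's order, the obstruction can be seen in the plane. By Step 2 of the proof of Theorem 3.4, a splitting with one vector that solves (1.1) would, after rescaling $z$, have the form

$$x_1=A_rz,\qquad x_2=J_s^B\Big(x_1+\frac sr(x_1-z)\Big),\qquad x_3=T_t\big(x_1+\kappa(x_2-x_1)\big),$$

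$$\Phi z=z+\theta(x_2-x_1)+\eta(x_3-x_1).$$

Here $r,s,t>0$ and $\kappa,\theta,\eta\in\mathbb R$. The same tests show that the output is an affine combination of $x_1,x_2,x_3$. We consider $\eta\ne0$, since otherwise $\Phi$ does not depend on $T$.

On $\mathbb R^2$, let $T$ be the orthogonal projection onto the first axis, and let $R$ be the rotation by $\pi/2$. Put $c=(\theta+\kappa\eta)/t$ and

$$x_1=(1,\,c+\theta),\qquad x_2=(1,\,c+\theta+\eta),\qquad x_3=(1,\,c).$$

Since $x_1$ and $x_2$ are linearly independent, there are real numbers $a,b$ with

$$aRx_1+bRx_2=(x_1-x_2)/s.$$

We have $a+b\ne0$, because $R(x_1-x_2)\perp x_1-x_2$. For $A=aR$ and $B=bR$, the only solution of (1.1) is therefore $0$.

However, $z=x_1+rAx_1$ has resolvent values $x_1,x_2,x_3$ and is a fixed point of $\Phi$. Its output has first coordinate $1$. With $u=z_1=z$, the iteration stays at this wrong point for every choice of $\{\alpha_n\}$ and $\{\beta_n\}$.

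**Remark 4.4.**

1) The mapping (4.2) is a relaxation of the Davis–Yin mapping [4], with $(I-T_r)/r$ as the cocoercive term. We do not claim it as a new splitting. Its role is to show that the obstruction in Theorem 4.2(a) is caused by the order alone.

2) The hypotheses of [5, Theorem 3.2] allow constant $r_n$, constant $V$ and $G=I$. Theorem 4.2(a) therefore excludes any extension of that theorem to (1.1) that keeps those hypotheses and replaces $T_rJ_r^BA_r$ by another frugal splitting with one vector in the same order.

3) Our lower bounds concern the model (2.1)–(2.3). We make no claim about methods that rely on varying step sizes or coefficients inside $\Phi$, on forward evaluations, or on repeated resolvent evaluations.
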